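# Weighted search with simultaneous oracle calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Megiddo's multidimensional search when all oracle calls must be chosen before any is answered. We show that the number of calls needed in $\mathbf R^d$ to guarantee that a fraction $\delta(d)>0$ of the weight is resolved is $(2+o(1))d$: it is at least $2d-O(\sqrt{d\log d})$ and at most $2d$. Exactly $d$ calls suffice if and only if $d\le4$. In the plane, the largest fraction that three simultaneous calls can guarantee is $1/3$.

*Keywords:* Algorithms, hyperplane arrangements, lower bounds, multidimensional search.

## 1 Introduction

Agarwala and Fernández-Baca [3] showed that three oracle calls locate an unknown point with respect to a quarter, by weight, of any set of lines in the plane. Their three query lines are computed from the input alone, so the calls can be made at the same time. We determine how far a search with this property can be improved in the plane, and how many calls it needs in higher dimensions. We begin with some definitions.

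Let $\lambda^*\in\mathbf R^d$ be unknown, and suppose that an oracle returns the sign of $g(\lambda^*)$ for any affine function $g$. We are given a set $\mathcal H$ of $n$ nonconstant affine functions with positive weights whose sum is $W$. We identify a function with the hyperplane on which it vanishes. A function is *resolved* if the oracle's answers determine its sign at $\lambda^*$.

A search with $k$ *simultaneous calls* is a choice of at most $k$ query hyperplanes. Its *cells* are the components of the complement of their union. As in Theorem 1 of [3], a search may stop if some query hyperplane contains $\lambda^*$. Otherwise it learns which cell contains $\lambda^*$, and it resolves exactly the members of $\mathcal H$ that miss this cell. The search *achieves the fraction* $\delta$ if every cell is missed by functions of total weight at least $\delta W$.

Let $\kappa(d)$ be the least $k$ for which there is a $\delta>0$, depending only on $d$, that can be achieved with $k$ simultaneous calls on every input. With fewer than $d$ calls every cell contains a line, and it follows easily that $\kappa(d)\ge d$. Megiddo's planar search [16] gives $\kappa(2)=2$. Our main result is that in high dimensions the answer is about twice the obvious bound.

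**Theorem 1** *For every $d\ge2$,*
$$2d-1-2\sqrt{d\ln(4d+4)}\ \le\ \kappa(d)\ \le\ 2d .$$
*More precisely, $2d$ simultaneous calls can always achieve a fraction $2^{-O(d^3\log d)}$. If $k$ is smaller than the left-hand side, then for every $n$ there are $n$ functions of which any $k$ simultaneous calls resolve at most $d\,2^k$ in the worst case.*

**Theorem 2** *$\kappa(d)=d$ if and only if $d\le4$.*

**Theorem 3** *In the plane, three simultaneous calls can always achieve the fraction $1/3$. No larger constant can be guaranteed, even for unit weights.*

Thus the fraction $1/4$ of [3] can be raised to $1/3$, and no further while the three calls remain simultaneous. Our lower bounds concern worst-case guarantees and do not apply to adaptive searches. We do not determine the second-order term of $\kappa(d)$, and we have not tried to optimize the fraction in Theorem 1.

The usual searches in higher dimensions are adaptive. Megiddo [16] used $2^{d-1}$ calls, Agarwala and Fernández-Baca [2] used $2^d-1$ for weighted inputs, and Agarwal, Sharir, and Toledo [1] used $O(d^3\log d)$. Hopkins, Kane, Lovett, and Mahajan [11] gave a randomized search whose number of calls is nearly linear in $d$. Simultaneous calls were studied by Har-Peled and Zheng [10] under the name of weak $\varepsilon$-cuttings. They fix $d$ and let the fraction tend to $1$, and their general bound is exponential in $d$. A bound polynomial in $d$ can be obtained from the ideas of Kane, Lovett, and Moran [12], who combine Forster's transform [7] with pairwise comparisons. We use the same transform. We know of no earlier linear upper bound on $\kappa(d)$, and of no lower bound of the form $(1+c)d$.

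Our lower bound uses the moment curve. For $k=d$ it is essentially the argument of Avis [4] against equipartitions, and the factor $2$ arises from the same binomial sum as in Cover [6]. Our queries form a matrix of the type introduced by Lawrence and Weinberg [14]. Ramírez Alfonsín [18] applied such matrices to McMullen's problem [13], which asks for small arrangements in which no cell is bounded by every hyperplane. García-Colín and Larman [9] used them for a neighborly variant of that problem. The two extreme paths in Section 3 play the role of the top and bottom travels of [18].

## 2 The lower bound

We identify $\lambda\in\mathbf R^d$ with $(1,\lambda)$ and regard affine functions as linear forms in $x=(x_0,\dots,x_d)$. For real $s$, let
$$h_s(x)=x_0s^d+x_1s^{d-1}+\cdots+x_d .$$
Our input is $\{h_1,\dots,h_n\}$, with unit weights.

**Observation 1** *For $v\neq0$, the map $s\mapsto h_s(v)$ is a nonzero polynomial of degree at most $d$. If $v_0=0$, its degree is at most $d-1$.*

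**Lemma 1** *Suppose that every cell of the queries $g_1,\dots,g_k$ is missed by more than $d\,2^k$ of the functions $h_1,\dots,h_n$. Then $k\ge d$ and*
$$\sum_{i=0}^d\binom ki\ \le\ (d+1)\binom kd+d\binom k{d-1}.\tag{1}$$

We first move the queries into general position, and then charge each cell to a vertex.

### 2.1 General position

Put $g_0(x)=x_0$. If $g_0,\dots,g_k$ had a common zero $v\ne0$, every cell would contain a line with direction $v$. Only the functions with $h_s(v)=0$ could then miss a cell, and there are fewer than $d$ of them. So there is no common zero, and $k\ge d$.

A *corner* is a one-dimensional subspace that is the common zero set of $d$ of the forms $g_0,\dots,g_k$. There are at most $\binom{k+1}d\le2^k$ corners. For $\sigma\in\{-1,+1\}^k$, let
$$K_\sigma=\{x:\ x_0\ge0\ \text{ and }\ \sigma_jg_j(x)\ge0\text{ for }j=1,\dots,k\}.$$
This cone is pointed, and its extreme rays lie on corners. We claim the following.

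$(*)$ *For every $\sigma$ there is a real $s$ such that $h_s$ has no zero in $K_\sigma\setminus\{0\}$.*

Suppose first that $\sigma$ is the sign vector of a cell. Then $K_\sigma$ is the closure of the cone over that cell. By Observation 1, at most $d\,2^k$ input functions vanish on a corner. Hence some $h_s$ misses the cell and vanishes on no corner. This function does not change sign on $K_\sigma$ and is nonzero on its extreme rays, which gives $(*)$.

For any other $\sigma$, take $x$ in the relative interior of $K_\sigma$ and move it slightly to a generic point with $x_0>0$. The new point has the sign vector $\sigma'$ of a cell. For each $j$, either $g_j(x)\neq0$ and $\sigma'_j=\sigma_j$, or $g_j$ vanishes on all of $K_\sigma$. Therefore $K_\sigma\subseteq K_{\sigma'}$, and $(*)$ holds for $\sigma$ too.

By compactness of the unit sphere, $(*)$ survives all sufficiently small changes of $g_1,\dots,g_k$ and of the finitely many values of $s$ that it uses. We may therefore assume that any $d+1$ of $g_0,\dots,g_k$ are linearly independent. We may also assume that $(*)$ is witnessed by values $s_1<\cdots<s_m$ such that no $h_{s_a}$ vanishes on a corner. There are now exactly $\sum_{i\le d}\binom ki$ cells. There are $\binom k{d-1}$ corners in the hyperplane $x_0=0$ and $\binom kd$ other corners.

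### 2.2 Counting the cells

Consider a cell with sign vector $\sigma$. Let $a$ be the least index such that $h_{s_a}$ has no zero in $K_\sigma\setminus\{0\}$. Let $E_a$ be the affine hyperplane $\{h_{s_a}=1\}$, and put
$$P_\sigma=(K_\sigma\cup-K_\sigma)\cap E_a .$$
The forms $g_0,\dots,g_k$ cut out a simple arrangement in $E_a$, and $P_\sigma$ is the closure of a bounded cell of that arrangement. Different cells with the same index $a$ give different polytopes.

Order the points of $E_a$ lexicographically by $(h_{s_{a-1}}(x),x_0,\dots,x_d)$, omitting the first entry if $a=1$. Let $v$ be the least point of $P_\sigma$, which is a vertex. Charge the cell to the pair consisting of $a$ and the corner through $v$.

No pair is charged twice. Indeed, exactly $d$ lines of the arrangement pass through $v$, and each has exactly one increasing direction. The edges of $P_\sigma$ at $v$ must point in these $d$ directions, and this determines $P_\sigma$.

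If $a>1$, then $h_{s_{a-1}}$ has a zero in $P_\sigma$ by the choice of $a$. Its minimum over $P_\sigma$ is attained at $v$, where it does not vanish. Hence
$$h_{s_{a-1}}(v)<0<h_{s_a}(v),$$
and the polynomial $s\mapsto h_s(v)$ has a root in $(s_{a-1},s_a)$. Thus a corner is charged at most once with $a=1$ and at most once for each root. By Observation 1, it receives at most $d$ charges if it lies in $x_0=0$, and at most $d+1$ otherwise. This proves (1) and Lemma 1. $\square$

Now suppose that (1) holds and $d\le k\le2d-1$. The left side of (1) is at least $2^{k-1}$. By Hoeffding's inequality, the right side is at most
$$(d+1)\binom{k+1}d\le(d+1)\,2^{k+1}\exp\left(-\frac{(2d-k-1)^2}{2(k+1)}\right).$$
Since $k+1\le2d$, we get $(2d-k-1)^2\le4d\ln(4d+4)$. As $n$ can be arbitrarily large, the lower bound of Theorem 1 follows.

For $k=d$, inequality (1) reads $2^d\le d^2+d+1$. This fails for every $d\ge5$, which proves one direction of Theorem 2.

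## 3 The algorithm

Write $D=d+1$. The search starts from a basis each of whose members has a positive fraction of the input close to it. The next lemma is proved in Section 4.

**Lemma 2** *Let $0<\eta\le1$. There are linearly independent affine functions $b_1,\dots,b_r$, with $1\le r\le D$, and sets $\mathcal H_1,\dots,\mathcal H_r\subseteq\mathcal H$ with the following properties. Every member of $\mathcal H_i$ is a positive multiple of a function $b_i+\sum_{l=1}^r\alpha_lb_l$ with all $|\alpha_l|\le\eta$. Each $\mathcal H_i$ has weight at least*
$$\frac W{4D}\left(\frac{\eta}{5\sqrt{2D}}\right)^{D}.$$

If $r=1$, one call on $b_1$ resolves $\mathcal H_1$. Assume that $r\ge2$. To resolve $\mathcal H_i$, it is enough to learn the sign of $b_i(\lambda^*)$ and to certify that $|b_i(\lambda^*)|$ is not much smaller than $\max_l|b_l(\lambda^*)|$. Comparing all pairs would do this for some $i$ with $r(r-1)$ calls. We show that $2r-2$ calls are enough.

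Let $k=2r-2$ and $t=2D^2$. For $x\in\mathbf R^r$ and $j=1,\dots,k$, define
$$q_j(x)=\sum_{i=1}^re_{ij}\,t^{ij}x_i,\qquad e_{ij}=\begin{cases}-1&\text{if $j$ is even and }i>j/2,\\+1&\text{otherwise.}\end{cases}$$

**Observation 2** *For $1\le j<k$, the product $e_{ij}e_{i,j+1}$ is $+1$ if $i\le\lceil j/2\rceil$ and $-1$ otherwise.*

**Lemma 3** *For every $\sigma\in\{-1,+1\}^k$ there are an index $i$ and a sign $\tau$ such that every $x$ with $\sigma_jq_j(x)\ge0$ for all $j$ satisfies*
$$\tau x_i\ \ge\ r^{-1}t^{-rk}\max_l|x_l| .$$

*Proof.* We may assume that some $x\ne0$ satisfies the hypothesis. A map $\pi:\{1,\dots,k\}\to\{1,\dots,r\}$ *pauses* at $j$ if $\pi(j)=\pi(j+1)$. Call $\pi$ a *path* if it is nondecreasing and, whenever it pauses at $j$ with value $i$,
$$\sigma_j\sigma_{j+1}=e_{ij}e_{i,j+1}.$$
The set of paths depends only on $\sigma$.

**Step 1. Every $x\neq0$ satisfying the hypothesis gives a path.** For each $j$, the $r$ numbers $\sigma_je_{ij}t^{ij}x_i$ have a nonnegative sum. So we can choose $i=\pi(j)$ with
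$$\sigma_je_{ij}\,t^{ij}x_i\ \ge\ \frac1r\max_l\,t^{lj}|x_l|\ >\ 0.\tag{2}$$
Let $a=\pi(j)$ and $b=\pi(j+1)$. Then
$$t^{aj}|x_a|\ge t^{bj}|x_b|/r\qquad\text{and}\qquad t^{b(j+1)}|x_b|\ge t^{a(j+1)}|x_a|/r .$$
Multiplying gives $t^{a-b}\le r^2<t$, so $a\le b$. If $a=b$, then by (2) both $\sigma_je_{aj}$ and $\sigma_{j+1}e_{a,j+1}$ equal the sign of $x_a$. Hence $\pi$ is a path.

**Step 2. There are a least path and a greatest path.** Suppose that the pointwise minimum of two paths pauses at $j$ with value $i$. The path that attains the minimum at $j+1$ must then also pause at $j$ with value $i$. So the minimum is a path. The same holds for the maximum, using the path that attains it at $j$. Let $\pi^-$ and $\pi^+$ be the least and the greatest path.

**Step 3. These two paths meet.** Suppose that $\pi^-(j)<\pi^+(j)$ for all $j$, and put $S_j=\pi^-(j)+\pi^+(j)$. We show by induction that $S_j\ge j+2$. Clearly $S_1\ge3$. Since $S_j$ is nondecreasing, the inductive step needs an argument only when $S_j=j+2$. In that case
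$$\pi^-(j)\le\lceil j/2\rceil<\pi^+(j).$$
By Observation 2, the two paths cannot both pause at $j$, so $S_{j+1}\ge j+3$. We conclude that $S_k\ge2r$. This is impossible, because two distinct members of $\{1,\dots,r\}$ have sum at most $2r-1$.

Hence there are $i$ and $j$ such that every path has $\pi(j)=i$. By Step 1, inequality (2) holds with this $i$ and $j$ for every $x\ne0$ satisfying the hypothesis. The lemma follows with $\tau=\sigma_je_{ij}$. $\square$

The search applies Lemma 2 with $\eta=t^{-2D^2}$ and queries the affine functions
$$g_j(\lambda)=q_j\bigl(b_1(\lambda),\dots,b_r(\lambda)\bigr),\qquad j=1,\dots,k .$$
None of these is identically zero, and a constant one needs no call. There are at most $2r-2\le2d$ calls.

Consider a cell with sign vector $\sigma$, and take $i$ and $\tau$ from Lemma 3. For $\lambda$ in the cell, the vector $x=(b_1(\lambda),\dots,b_r(\lambda))$ is nonzero. If all $|\alpha_l|\le\eta$, then
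$$\Bigl|\sum_l\alpha_lx_l\Bigr|\le r\eta\max_l|x_l|<r^{-1}t^{-rk}\max_l|x_l|\le\tau x_i .$$
So every member of $\mathcal H_i$ has sign $\tau$ throughout the cell. By Lemma 2, these functions have total weight at least $2^{-O(d^3\log d)}W$. This completes the proof of Theorem 1, apart from Lemma 2.

## 4 Finding the basis

We use the following form of Forster's theorem, proved in [11, Corollary 4.20]. Given a probability distribution on finitely many nonzero vectors of $\mathbf R^D$, there are a subspace $V$ of some dimension $r\ge1$ and of probability at least $r/D$, and an invertible linear map $T:V\to V$, with the following property. If $h$ is drawn from the distribution conditioned on $V$, and $\hat h=Th/\|Th\|$, then
$$\mathbf E\,\langle\hat h,u\rangle^2\ge\frac3{4r}\qquad\text{for every unit vector }u\in V .$$

Apply this to the coefficient vectors of $\mathcal H$, with probabilities proportional to the weights. Put $\rho=\eta/\sqrt{2r}$, and partition the unit sphere of $V$ into at most $M=(5/\rho)^r$ parts of diameter at most $\rho$. Call a part *heavy* if $\hat h$ falls in it with probability at least $1/(4rM)$, and call the vectors $\hat h$ in such a part heavy as well. The other parts have total probability at most $1/(4r)$. Hence for every unit vector $u\in V$, some heavy vector satisfies
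$$|\langle\hat h,u\rangle|\ge1/\sqrt{2r}.\tag{3}$$

In particular, the heavy vectors span $V$. Choose $r$ of them, $\hat b_1,\dots,\hat b_r$, whose determinant has the largest absolute value. By Cramer's rule, every heavy vector has coordinates in $[-1,1]$ with respect to this basis. By (3), each coordinate functional therefore has norm at most $\sqrt{2r}$. It follows that every vector in the same part as $\hat b_i$ has the form $\hat b_i+\sum_l\alpha_l\hat b_l$ with $|\alpha_l|\le\rho\sqrt{2r}=\eta$.

Let $b_i=T^{-1}\hat b_i$, and let $\mathcal H_i$ consist of those $h\in\mathcal H\cap V$ for which $\hat h$ lies in the same part as $\hat b_i$. The weight of $\mathcal H_i$ is at least
$$\frac rD\cdot\frac W{4rM}=\frac W{4DM}.$$
This proves Lemma 2. $\square$

## 5 Low dimensions

### 5.1 Dimensions at most four

We complete the proof of Theorem 2 by induction on $d$. For $d=1$, query the weighted median. Let $2\le d\le4$, and let $\varepsilon>0$ be a small constant to be fixed below. Changing each weight by a factor of at most $2$, we may assume that the weights are rational and treat them as multiplicities. We again regard affine functions as linear forms on $\mathbf R^{d+1}$.

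**Case 1:** Functions of total weight at least $\varepsilon W$ have a common zero $v\ne0$. If $v_0=0$, they are functions of $d-1$ variables, and $d-1$ calls suffice by induction. Otherwise they pass through a common point, which we take as the origin. Then $h(\lambda)=\lambda_d\,h(\lambda/\lambda_d)$, and the second factor is an affine function of the $d-1$ ratios $\lambda_i/\lambda_d$. Take the $d-1$ queries that induction provides for the nonconstant second factors, multiply them by $\lambda_d$, and add the query $\lambda_d$.

**Case 2:** There is no such $v$. Call a sequence of functions *regular* if both of the following hold.

- The determinants of all its subsequences of length $d+1$ have one common nonzero sign.
- The determinants of the linear parts of all its subsequences of length $d$ have one common nonzero sign.

Let $N=2^d+d^2$. By Ramsey's theorem there is a constant $R$ such that every sequence of length $R$ in which none of these determinants vanishes has a regular subsequence of length $N$.

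Draw $R$ functions independently according to weight. In the present case, every proper subspace of forms has probability less than $\varepsilon$. So if $\varepsilon$ is small enough, then with probability at least $1/2$ no determinant vanishes. It follows that $N$ independent draws are regular with probability at least $1/(2\binom RN)$.

We now use a theorem of Fox, Gromov, Lafforgue, Naor, and Pach [8]. If an $N$-ary semialgebraic relation of bounded complexity holds for a constant fraction of a product of finite multisets in a fixed dimension, then it holds on an entire product of subsets, each a constant fraction of its factor. We obtain sets $\mathcal G_1,\dots,\mathcal G_N\subseteq\mathcal H$, each of weight $\Omega(W)$, such that every sequence in $\mathcal G_1\times\cdots\times\mathcal G_N$ is regular.

Let the letter $i\in\{1,\dots,d\}$ act on $\{-1,+1\}^d$ by changing the $i$th sign, and let the letter $0$ change all signs. For $d=2,3,4$, respectively, the words
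$$010,\qquad1020102,\qquad120312023040314$$
describe walks that visit all $2^d$ sign vectors. For example, if sign vectors are coded in binary, the last walk is
$$0,1,3,12,8,9,11,4,6,2,13,5,10,14,15,7 .$$
In each word, $0$ occurs $d$ times and every other letter occurs at most $d-1$ times. Insert a blank before the word and after each of its letters. Then append letters until each of $1,\dots,d$ occurs exactly $d-1$ times. The result has length $N$, and we use it to label $\mathcal G_1,\dots,\mathcal G_N$ in order. Choose a representative from each set whose label is a letter.

Define $u_0\in\mathbf R^{d+1}$ by letting $h(u_0)$ be the determinant of $h$ and the $d$ representatives labeled $0$. For $i\ge1$, define $u_i$ by letting $h(u_i)$ be the determinant of the linear parts of $h$ and of the $d-1$ representatives labeled $i$. The vectors $u_1,\dots,u_d$ lie in the hyperplane $x_0=0$.

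Let $h$ range over the blank sets in order. By regularity, $h(u_i)$ is nonzero, its sign is constant on each set, and the sign changes exactly when we pass the letter $i$. Therefore the vector
$$\bigl(\operatorname{sign}(h(u_0)h(u_i))\bigr)_{i=1}^d$$
takes each of its $2^d$ values on a set of weight $\Omega(W)$. The forms $\pm h$ thus realize every sign pattern on $u_0,\dots,u_d$, so these vectors are linearly independent. After scaling, $u_0$ is a point of $\mathbf R^d$, and $u_1,\dots,u_d$ are a basis of directions.

Query the $d$ coordinate hyperplanes of the frame with origin $u_0$ and axes $u_1,\dots,u_d$. The cell $\{u_0+\sum_i\sigma_ic_iu_i:\ c_1,\dots,c_d>0\}$ is missed by every $h$ whose vector of signs is $\sigma$. This proves Theorem 2. $\square$

### 5.2 Three calls in the plane

We first show that $1/3$ cannot be exceeded. Take $n$ lines of unit weight, no two parallel and no three concurrent. Since extra queries only help, assume that there are three distinct query lines. They form at most seven cells. Divide the cells into two classes by the parity of the number of negative answers. One class has $m\le3$ cells.

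All but at most nine input lines cross the query lines at three distinct points. Such a line visits four cells of alternating parity, so it misses exactly $m-2$ cells of our class. Some cell is therefore missed by at most $n(m-2)/m+9\le n/3+9$ lines.

To achieve $1/3$ we use two parallel lines and a transversal. The proof combines the monotonicity used in [3, 17] with a continuity argument like that of Buck and Buck [5]. Assume that $W=1$ and that no input line is vertical. Suppose for the moment that the weight is given by a continuous positive density on the pairs (slope, intercept).

For a line $\ell:\ y=sx+c$, let $\mathcal H_+$ and $\mathcal H_-$ be the sets of lines with slope greater and smaller than $s$. Let $w_+$ and $w_-$ be their weights. Restrict $s$ to the open interval on which both weights exceed $1/3$. Let $A_\pm$ be the abscissa such that the lines of $\mathcal H_\pm$ that cross $\ell$ to its left have weight exactly $1/3$. Define $B_\pm$ in the same way with right in place of left. These four numbers are continuous in $(s,c)$, and $B_\pm<A_\pm$ because $w_\pm<2/3$.

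As $c$ grows, $A_+$ and $B_+$ increase strictly from $-\infty$ to $\infty$, while $A_-$ and $B_-$ decrease. So there is a unique $c_A(s)$ at which $A_+=A_-$, and a unique $c_B(s)$ at which $B_+=B_-$. Both are continuous in $s$.

Set $c=0$ and let $w_-$ tend to $1/3$. Then $A_-\to\infty$ and $B_-\to-\infty$, while $A_+$ and $B_+$ stay bounded. Hence $c_A>0>c_B$ near this end of the interval. In the same way, $c_A<0<c_B$ near the other end. So for some $\ell$ we have both $A_+=A_-=A$ and $B_+=B_-=B$.

Query $\ell$, $x=A$, and $x=B$. There are two kinds of cells.

**Outer cells.** The cell to the right of $A$ and below $\ell$ is missed by the lines of $\mathcal H_+$ that cross $\ell$ to the left of $A$. These have weight $1/3$. The other three outer cells are symmetric.

**Middle cells.** The middle cell above $\ell$ is missed by the lines of $\mathcal H_+$ that cross $\ell$ to the right of $A$, and by the lines of $\mathcal H_-$ that cross it to the left of $B$. Their weight is $(w_+-1/3)+(w_--1/3)=1/3$. The middle cell below $\ell$ is symmetric.

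For a finite input, replace each line by a Gaussian centered at it, and let the variance tend to $0$. The slope $s$ stays bounded. So does $c$, because weight at least $1/3$ passes on each side of every point of $\ell$. Along a subsequence, $\ell$ converges and $A$ and $B$ converge in $[-\infty,\infty]$. We query the limit lines, omitting any that are at infinity.

Every compact subset of a limit cell eventually lies in a single cell of the approximating arrangement, and that cell is met by smoothed weight at most $2/3$. Hence the input lines that meet the limit cell have weight at most $2/3$. This proves Theorem 3. $\square$

## 6 The work

For fixed $d$, the queries of Theorems 1–3 can be found with $O(n)$ work, at the cost of an arbitrarily small constant loss in the fraction. For this we assume a real RAM that solves semialgebraic problems of constant size in constant time.

The functions that miss a cell of $O(1)$ hyperplanes form a union of two polyhedral cones with $O(1)$ facets in coefficient space. Fix $\varepsilon>0$, and round the weights so that $\mathcal H$ becomes a multiset of $O(n)$ elements and every relative weight changes by at most $\varepsilon$. Matoušek's algorithm [15] finds, in $O(n)$ time, a sample of constant size on which every such union has the correct relative weight up to $\varepsilon$. Choosing the queries for the sample is a problem of constant size. On $\mathcal H$, these queries achieve the same fraction up to $2\varepsilon$.
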